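# Causal explanations of Bell-inequality violations need not be fine-tuned: no-signalling as a stable phase of a classical causal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Spekkens proved that every classical causal model of nonsignalling correlations that violate a Bell inequality is unfaithful. In a finite model, this confines the parameters to a set of measure zero. We show that in an infinite model whose mechanisms act repeatedly, it does not. We construct a causal structure whose variables, apart from the settings, all obey one seven-parameter law. It reproduces the optimal quantum CHSH correlations *exactly* for every law in an explicit box of tolerance one percent. More generally, a conditional distribution can be reproduced exactly on an open set of parameters if and only if it is strictly positive. This remains true for nearest-neighbour structures in 3+1 dimensions, even when each site of space has its own independently perturbed law. A single open set serves for all experiments with a given level of local noise, whatever the number of parties. Finally, we show that neither the infinite size nor the repetition of mechanisms can be dropped.

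## I. Introduction

A coin that lands heads exactly half of the time is a finely tuned object, since the slightest bend will spoil it. Von Neumann noticed that fairness can be had without such tuning: toss a bent coin twice, keep the first result if the two differ, and otherwise start again [1]. One may object that the tuning has only been moved, because the person who compares the tosses must never make a mistake. In this article we ask whether an exact statistical regularity can be stable when no part of the apparatus is exempt from perturbation.

The question matters because of Bell's theorem. Wood and Spekkens [2] showed that any classical causal account of a nonsignalling Bell violation is *unfaithful*: some observed independence is not implied by its causal structure. The force of this result comes from a second fact, that unfaithful parameter values have measure zero [3] and are nowhere dense [4]. It is the second fact that justifies the name "fine-tuning", and it has become a standard objection to superluminal causation, superdeterminism and retrocausation alike.

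The argument has since been extended to contextuality and to any number of parties [5, 6]. It has also been examined in other networks [7] and turned into a statistical test [8].

Several replies have been offered. Valentini derives no-signalling from relaxation to an equilibrium [9], a possibility already discussed in Ref. [2]. Almada *et al.* derive it from a symmetry [10]. In the causal inference literature, control systems are known to produce robust violations of faithfulness [11, 12]. Each of these replies holds something exactly fixed, namely the guidance equation, the symmetry, or the form of the controller's equations, and a critic can locate the fine-tuning there. It is also known that *approximate* violations of faithfulness can occupy a large volume [13]. We know of no earlier model in which exact no-signalling and a Bell violation survive arbitrary small changes to the conditional probabilities of every mechanism.

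We construct such models. They retain classical probability, acyclicity and the causal Markov condition. They have infinitely many hidden variables, and the same mechanism acts on more than one occasion. Both features are commonplace in physics.

The idea is as follows. A finite noisy network can measure the law that governs its own parts and compensate for it. The compensation is imperfect, because it is carried out by the same noisy parts. But the residual error is again a definite function of the law, so an earlier network can compensate for that, and so on. We show that this regress converges, that it leaves no error at all, and that it forgets its initial condition.

The tools have a history. We use reliable computation with noisy gates [14, 15], its hierarchical and geometrically local forms [16, 17], and the identification of a binary common cause from three of its effects [18]. Successive correction of a residual is the idea behind the Bernoulli factory of Keane and O'Brien [19] (see also Ref. [20]), where the coin is unknown but all processing is perfect. Lemma 3 below is a Bernoulli factory in which the processing is unknown and noisy as well.

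Nothing here contradicts the theorem of Ref. [2]. Our models do signal for some parameter values, and we show that they must. What fails is the step from unfaithfulness to fine-tuning.

## II. Causal structures and causal models

A **causal structure** will be a countable directed acyclic graph of binary variables. Each variable has at most two parents, taken in a fixed order, and finitely many descendants. Finitely many parentless variables $\mathbf S$ are *settings*, and finitely many other variables $\mathbf A$ are *outcomes*. The rest are hidden. A variable that is not a setting is called a *coin*, a *wire* or a *gate* according as it has zero, one or two parents.

A **causal model** gives each such variable a table of conditional probabilities. A joint distribution is *compatible* with the model if it obeys the causal Markov condition: given all its nondescendants, each variable is distributed according to its table. Each setting is likewise independent of its nondescendants, with an arbitrary distribution of full support.

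We will use one consequence repeatedly. Let $F$ be a finite set that contains the descendants of its members. Given the variables outside $F$, the distribution of $F$ is then the usual product of tables.

A **law** is a list of tables for a coin, a wire and a gate,

$$\theta=(\theta_\emptyset;\ \theta_0,\theta_1;\ \theta_{00},\theta_{01},\theta_{10},\theta_{11})\in[0,1]^7 ,$$

where $\theta_w$ is the probability of the value 1 when the parents have values $w$. Let $U_\varepsilon$ be the box of laws with

$$\tfrac14\le\theta_\emptyset\le\tfrac34,\qquad |\theta_x-x|\le\varepsilon,\qquad |\theta_{xy}-(1-xy)|\le\varepsilon .$$

Thus coins are roughly fair, wires roughly copy, and gates roughly compute NAND. The six error probabilities are unrelated to one another. The box has volume $\varepsilon^6/2$.

We consider two kinds of model.

> **Homogeneous models.** All variables other than the settings obey the same law $\theta$.

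> **Lattice models.** Each variable occupies a point $(u,t)\in\mathbb Z^3\times\mathbb Z$, with at most 40 variables per point and at most three children per variable. Every arrow advances $t$ by one and changes each coordinate of $u$ by at most one. Each site $u$ has its own law $\theta^u$, which does not change with time.

A conditional distribution on bit strings will be called a *channel* and regarded as a column-stochastic matrix. The distance between two channels is the largest total variation distance between corresponding columns. A one-bit channel has *error at most* $\kappa$ if it changes each input with probability at most $\kappa$. We write $N_\eta$ for the channel that flips each bit independently with probability $\eta$.

The property at issue is the following.

> **Stability.** A causal structure explains a channel stably if, throughout a nonempty open set of parameters, there is a unique compatible distribution and its conditional $P(\mathbf A|\mathbf S)$ is exactly that channel.

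For lattice models, openness refers to the supremum norm, so the laws at all sites may be perturbed at once and independently. Stability asks that every observed probability survive perturbation, and not only the independences.

## III. Exact probabilities from unreliable parts

Fix $0<\eta\le1/20$. We treat the two kinds of model together, with the following constants:

$$\begin{array}{llll}
\text{homogeneous:}&\varepsilon=\eta/5,&\kappa=4\varepsilon,&\Theta=U_\varepsilon;\\
\text{lattice:}&\varepsilon=\eta/(2K^2),&\kappa=2K\varepsilon,&\Theta=U_\varepsilon^{\,\mathbb Z^3}.
\end{array}\tag{1}$$

Here $K\ge3$ is an absolute constant defined in the Appendix. In both cases $\varepsilon\le1/100$ and $\kappa<\eta$. We write $\theta$ for a point of $\Theta$, and call a function on $\Theta$ *regular* if it is continuous and depends on finitely many coordinates.

### A. Reliable computation

A *circuit* is a finite network of wires and gates with input bits and designated outputs. We need a form of reliable computation in which the remaining noise acts independently on the individual inputs and outputs.

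**Lemma 1.** *For every Boolean map $f$ with at least one input and every $\delta>0$, there is a circuit whose channel, for all $\theta\in\Theta$, is within $\delta$ of*

$$\Big(\bigotimes_i O_i\Big)\,f\,\Big(\bigotimes_j I_j\Big).$$

*The one-bit channels $I_j$ and $O_i$ are regular in $\theta$ and have error at most $\kappa$. In the homogeneous case each $I_j$ is the identity.*

*In the lattice case, let the inputs be divided into ordered groups, all of size one or all of size three. The circuit can be placed on the lattice, with at most nine vertices per point and one arrow per input bit, so that:*

1. *each group enters at a single point, whose site may be prescribed, and different groups enter at different times;*
2. *groups entering at the same site have the same channels $I_j$, position by position;*
3. *the outputs are simultaneous, and the first is at a prescribed point. The circuit lies on the spatial line through that point parallel to the $z$ axis, except for a part, containing the inputs, that is earlier than a prescribed time.*

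**Proof.** The lattice case is proved in the Appendix. In the homogeneous case we use trees of gates whose leaves are wires reading the inputs. Given the inputs, disjoint trees are independent.

To *restore* a tree, take four disjoint copies with outputs $X_1,\dots,X_4$ and form $\mathrm{NAND}(\mathrm{NAND}(X_1,X_2),\mathrm{NAND}(X_3,X_4))$. If the error probability was at most $e$, it becomes at most

$$\max\{2e^2+3\varepsilon,\ (2e+\varepsilon)^2+\varepsilon\}.$$

Since $\varepsilon\le1/100$, restoration reduces an error of at most $9\varepsilon$ to at most $5\varepsilon$, and one of at most $5\varepsilon$ to at most $4\varepsilon$. A gate applied to two trees of error $4\varepsilon$ has error at most $9\varepsilon$. By induction on a NAND formula, every Boolean function therefore has a tree of error at most $4\varepsilon$.

Restoration acts on the probability of the value 1 by $\varphi=h\circ h$, where

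$$h(x)=\theta_{00}(1-x)^2+(\theta_{01}+\theta_{10})x(1-x)+\theta_{11}x^2,\qquad |h'(x)|\le\min\{2,\ 2\varepsilon+2x\}.$$

The map $\varphi$ preserves $[0,4\varepsilon]$ and $[1-4\varepsilon,1]$. On either interval, one of $x$ and $h(x)$ is at most $9\varepsilon$, so $|\varphi'|\le40\varepsilon\le0.4$. After $\ell$ further restorations, a tree whose correct value is $b$ outputs 1 with probability within $0.4^\ell$ of $\varphi^{\ell}(b)$. Put $O_i(1|b)=\varphi^\ell(b)$, use a separate tree for each output, and take $\ell$ large. ∎

### B. A network that measures its own law

**Lemma 2.** *For every regular $g:\Theta\to[0,1]$ there is a finite structure without settings, containing a childless variable $D$, such that*

$$|P(D=1)-g(\theta)|\le\eta\qquad\text{for all }\theta\in\Theta .$$

*In the lattice case it has at most 14 variables per point, $D$ is at a prescribed point, and all variables later than a prescribed time lie on the line through $D$ parallel to the $z$ axis.*

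**Proof.** We begin with an identification formula [18]. Let $R$ be a bit of mean $p\in(0,1)$. Given $R$, let $Y_1,Y_2,Y_3$ be independent bits with means $a_i+b_iR$, where $b_i>0$. Their covariances and mixed third central moment are

$$C_{ij}=b_ib_j\,p(1-p),\qquad C_{123}=b_1b_2b_3\,p(1-p)(1-2p).$$

Hence

$$\frac{C_{123}}{\sqrt{C_{12}C_{13}C_{23}}}=\frac{1-2p}{\sqrt{p(1-p)}},$$

which is strictly decreasing in $p$. The distribution of $(Y_1,Y_2,Y_3)$ therefore determines $p$, then the $b_i$, and then the $a_i$.

Now consider three independent *probes*, each supplying three bits:

- a coin, read three times;
- three wires with a common parent coin;
- a wire from a coin $R$, a wire from a coin $R'$, and a gate with parents $(R,R')$.

Let them obey a law in $U_\varepsilon$. Read the three bits of each probe through unknown channels $I_1,I_2,I_3$ of error at most $\kappa$, and let $\pi$ be the distribution of the nine readings.

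By the formula, the first probe determines $\theta_\emptyset$ and $I_1,I_2,I_3$. These channels are invertible, so $\pi$ determines the distributions of the other two probes before reading. By the formula again, the second probe determines the table of a wire. Inverting that table in the third probe gives the joint distribution of $R$, $R'$ and the gate, and hence the table of a gate.

The map from the law and the three channels to $\pi$ is thus a continuous injection on a compact set. So the law is a continuous function of $\pi$.

Place probes at each of the finitely many sites on which $g$ depends. In the homogeneous case one set of probes suffices. Let $\boldsymbol\pi$ be the resulting list of distributions. By Tietze's extension theorem, $g(\theta)=\hat g(\boldsymbol\pi)$ for a continuous function $\hat g$, with values in $[0,1]$, defined on all such lists.

Take many independent copies of the probes, and let $\hat{\boldsymbol\pi}$ be the list of empirical distributions. By Chebyshev's inequality and uniform continuity, $\mathbb E\,\hat g(\hat{\boldsymbol\pi})\to g(\theta)$, uniformly in $\theta$ and in the reading channels.

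Further copies of the first probe supply independent bits with means in $[1/5,4/5]$. Parities of many such bits are as nearly fair as we wish. From them we form a nearly uniform number in $[0,1]$ and compare it with $\hat g(\hat{\boldsymbol\pi})$. This gives a Boolean function $f$ of finitely many readings such that

$$|P(f=1)-g(\theta)|\le\delta:=(\eta-\kappa)/2$$

for all $\theta$ and all admissible reading channels.

Only now do we apply Lemma 1, to this $f$ and $\delta$, and attach a probe to each group of inputs. Probes at the same site obey the same law and, by item 2, are read through the same channels. The total error is at most $2\delta+\kappa=\eta$. A probe occupies at most two consecutive times, with at most two variables at the first and three at the second, which gives the bound on the layout. ∎

### C. Removing the residual error

**Lemma 3.** *For every regular $g:\Theta\to[1/4,3/4]$ there is a causal structure without settings, containing a childless variable $Z_0$, which for every $\theta\in\Theta$ has a unique compatible distribution. In that distribution,*

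$$P(Z_0=1)=g(\theta).$$

**Proof.** The structure is an infinite chain of gates $\cdots\to Z_2\to Z_1\to Z_0$. Its stage $k\ge0$ consists of:

- the gate $Z_{2k}$, with parents $(Z_{2k+1},V_k)$;
- the gate $Z_{2k+1}$, with parents $(Z_{2k+2},W_k)$;
- two new, disjoint structures from Lemma 2, which supply $V_k$ and $W_k$.

We choose the stages inductively, together with regular functions $g_k:\Theta\to[1/4,3/4]$, starting from $g_0=g$. Given $g_k$, let the means of $V_k$ and $W_k$ approximate, within $\eta$, the functions

$$v_k=\tfrac54-g_k,\qquad w_k=\frac1{2v_k}.$$

Both take values in $[1/2,1]$.

Suppose that $Z_{2k+2}$ has mean $x$. Then $Z_{2k}$ has mean $F_k(x)$, where $F_k$ is affine with regular coefficients. With perfect gates and perfect approximations, this mean would be

$$1-v_k+v_kw_kx=g_k+\tfrac12\big(x-\tfrac12\big).$$

There are two gates and two approximations, so for all $x\in[0,1]$,

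$$\Big|F_k(x)-g_k-\tfrac12\big(x-\tfrac12\big)\Big|\le2\varepsilon+2\eta\le\tfrac3{25}<\tfrac18 .$$

It follows that the slope of $F_k$ lies in $(1/4,3/4)$ and that $F_k(1/4)<g_k<F_k(3/4)$. Hence

$$g_{k+1}:=F_k^{-1}(g_k)\tag{2}$$

is regular and takes values in $[1/4,3/4]$. This completes the induction.

Give $Z_{2k}$ the mean $g_k(\theta)$ and generate the first $k$ stages from it. By Eq. (2), these finite distributions are consistent as $k$ varies. Their Kolmogorov extension is a compatible distribution, and it has $P(Z_0=1)=g(\theta)$.

Conversely, take any compatible distribution and condition on everything outside the first $l$ stages. For $k<l$, the conditional mean of $Z_{2k}$ is $F_k\circ\cdots\circ F_{l-1}(Z_{2l})$, and

$$\big|F_k\circ\cdots\circ F_{l-1}(Z_{2l})-g_k\big|\le(3/4)^{l-k}.\tag{3}$$

Letting $l\to\infty$ fixes the mean of each $Z_{2k}$, and with it the whole distribution. ∎

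No stage is required to be more accurate than the one it corrects. Each works to the same fixed accuracy $\eta$, and Eq. (2) hands its entire error to the stage before it.

## IV. Proof that fine-tuning can be avoided

**Theorem 4.** *Let $0<\eta\le1/20$, and let $P$ be any channel from $n\ge0$ bits to $m\ge1$ bits.*

*(a) There is a causal structure whose homogeneous model, for every law $\theta\in U_{\eta/5}$, has a unique compatible distribution and satisfies*

$$P(\mathbf A|\mathbf S)=N_\eta P .$$

*(b) There is a lattice structure which, for every assignment of laws $\theta^u\in U_{c\eta}$ to the sites $u\in\mathbb Z^3$, has a unique compatible distribution and satisfies*

$$P(\mathbf A|\mathbf S)=N_\eta PN_\eta .$$

*Here $c=1/(2K^2)$ is an absolute constant.*

*In both parts, $P$ may be replaced by any regular family of channels $P_\theta$.*

**Proof.** Write $P^*$ for the target channel. We build a finite device that is steered by independent control bits. We then show that suitable means for these bits give exactly $P^*$, and supply those means by Lemma 3.

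*Step 1: the device.* Consider the pairs $i=(s,w)$, where $s$ is a string of settings and $w$ is a bit string of length less than $m$. There are $M=2^n(2^m-1)$ of them. A strictly positive channel is specified by its $M$ conditional probabilities that the next outcome is 1, given settings $s$ and earlier outcomes $w$. This is a diffeomorphism between the strictly positive channels and $(0,1)^M$.

Let $\gamma=(\eta-\kappa)^m$. Let $\mu(x)$ be the probability that the majority of $r$ independent bits of mean $x$ equals 1. Fix an odd $r$ so large that $\mu(0.4)<\gamma$, and hence $\mu(0.6)>1-\gamma$.

The Boolean map $f$ takes the settings, together with $r$ control bits for each pair $i$. It produces the outcomes in turn. Having produced $w$ on settings $s$, it outputs the majority of the control bits for $(s,w)$. Let $R(x)$ be the resulting channel when the control bits are independent and those for $i$ have mean $x_i$. Its conditional probabilities are the numbers $\mu(x_i)$. Since $\mu'>0$ on $(0,1)$, the map $R$ is also a diffeomorphism onto the strictly positive channels.

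Implement $f$ by Lemma 1, with groups of size one and an accuracy $\delta$ to be chosen in Step 3. Let $I$ be the product of the input channels of the settings, and let $O$ be the product of the output channels.

For $x\in[0.3,0.7]^M$, give each control bit $j$ belonging to $i$ the mean that $I_j$ maps to $x_i$. This mean lies in $[1/4,3/4]$, because $I_j$ has error at most $1/20$. Let $\Phi_\theta(x)$ be the resulting channel from settings to outcomes. It is within $\delta$ of

$$\Psi(x)=O\,R(x)\,I .$$

*Step 2: solving $\Psi(x)=P^*$.* A one-bit channel $E$ of error at most $\kappa$ acts on means by $y\mapsto e_0+(e_1-e_0)y$, where $e_0\le\kappa$ and $e_1\ge1-\kappa$. Thus

$$(E^{-1}N_\eta)(1|0)=\frac{\eta-e_0}{e_1-e_0},\qquad (N_\eta E^{-1})(1|0)=\eta-\frac{(1-2\eta)e_0}{e_1-e_0}.$$

Both numbers lie in $[\eta-\kappa,1/2]$. The same holds with 0 and 1 exchanged. So $E^{-1}N_\eta$ and $N_\eta E^{-1}$ are channels whose entries are all at least $\eta-\kappa$.

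The matrix $Q=O^{-1}P^*I^{-1}$ equals $(O^{-1}N_\eta)P$ in case (a), and $(O^{-1}N_\eta)P(N_\eta I^{-1})$ in case (b). In either case it is a channel with all entries at least $\gamma$, so its conditional probabilities lie in $[\gamma,1-\gamma]$. Therefore $x^0(\theta)=R^{-1}(Q)$ is regular, lies in $[0.4,0.6]^M$, and satisfies $\Psi(x^0)=P^*$.

*Step 3: solving $\Phi_\theta(x)=P^*$.* Use the maximum norm on $\mathbb R^M$. Regard $\Psi$ as a map into the $M$-dimensional affine space of matrices with unit column sums. Its derivative $J$ at $x^0$ is invertible.

Let $x^0$ range over $[0.4,0.6]^M$, and let $I$ and $O$ range over all products of channels of error at most $\kappa$. By compactness there are $\Lambda<\infty$ and $0<\rho\le0.1$, independent of $\delta$, such that

$$\|J^{-1}\|\le\Lambda,\qquad \|D\Psi(x^0+y)-J\|\le\frac1{4\Lambda}\quad\text{whenever }\|y\|\le\rho .$$

The difference $\Phi_\theta-\Psi$ is a polynomial of degree at most $r$ in each $x_i$, and it is bounded by $\delta$ on $[0.3,0.7]^M$. All norms on this finite-dimensional space of polynomials are equivalent. The derivative of the difference is therefore bounded there by $C\delta$, where $C$ depends only on $n$, $m$ and $r$.

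Choose $\delta$ so that $\Lambda C\delta\le1/4$ and $\Lambda\delta\le\rho/2$. The map

$$y\mapsto y-J^{-1}\big(\Phi_\theta(x^0+y)-P^*\big)$$

then has Lipschitz constant at most $1/2$ on the ball $\|y\|\le\rho$, and it moves the centre by at most $\rho/2$. It has a unique fixed point, which is regular in $\theta$. We obtain a regular $x(\theta)\in[0.3,0.7]^M$ with

$$\Phi_\theta(x(\theta))=P^*\qquad\text{for all }\theta\in\Theta .$$

*Step 4: supplying the controls.* The mean required of each of the $rM$ control bits is now a regular function with values in $[1/4,3/4]$. Let each control bit be the variable $Z_0$ of its own chain from Lemma 3.

Given everything outside the device, the settings and the first $l$ stages of the chains, the chains are independent of one another and of the settings. Equation (3) then shows that there is exactly one compatible distribution. In it, the control bits are independent and have the required means. Hence $P(\mathbf A|\mathbf S)=P^*$.

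*Step 5: the layout in case (b).* Let control bit $a$ enter the device at the site $(a,0,0)$, at some time $t_a$. Put the variable $Z_j$ of its chain at the site $(a,j,0)$ and the time $t_a-j$. Put the output of the auxiliary structure that feeds $Z_j$ at the same point as $Z_{j+1}$. The lines in the $z$ direction belonging to different auxiliary structures are then disjoint.

Construct the auxiliary structures in order of increasing $j$. Require the part of each that is off its line to be earlier than all those already constructed. A point then meets at most the device, one chain, one structure on its line and one structure off its line. It holds at most $9+1+14+14\le40$ variables. ∎

The tuning has not been moved into an initial condition. If every chain is cut after $l$ stages and the missing parents are given arbitrary values, then by Eq. (3) the observed channel is within $rM(3/4)^l$ of $P^*$, uniformly on $\Theta$.

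## V. Application to quantum correlations

### A. Stable explanations of Bell violations

**Corollary 5.** *A channel has a stable explanation, homogeneous or on the lattice, if and only if it is strictly positive. In particular, there is a homogeneous model that gives the optimal quantum CHSH correlations*

$$P(a,b|s,t)=\tfrac14\Big(1+\tfrac1{\sqrt2}(-1)^{a+b+st}\Big)\tag{4}$$

*exactly, for every law in $U_{1/100}$.*

**Proof.** If $P^*$ is strictly positive, then $N_\eta^{-1}P^*$ and $N_\eta^{-1}P^*N_\eta^{-1}$ are channels for small $\eta$, and Theorem 4 applies. Conversely, every nonempty open set of parameters contains a point at which all table entries lie in $(0,1)$. At such a point every outcome has positive probability.

For Eq. (4), take $\eta=1/20$. The channel $N_\eta$ multiplies the correlators by $0.81$, and $1/(0.81\sqrt2)<1$. So Eq. (4) has the form $N_\eta P$. ∎

More generally, let $P$ be any quantum correlation, with its bits distributed among any number of parties. Then $N_\eta P$ and $N_\eta PN_\eta$ are the quantum predictions for the same experiment with slightly noisy local equipment. The tolerance in Theorem 4 depends on $\eta$ alone. It does not shrink as the number of parties, and with it the number of no-signalling constraints, grows.

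All three kinds of explanation considered in Ref. [2] can be made stable in this way.

*Superluminal causation.* Let the settings be the inputs, and take the lattice speed to exceed that of light. The structure is built for a given experiment, with the outcomes late enough for the hidden influences to reach them. There is thus no conflict with Bancal *et al.* [21], whose argument uses arrangements in which some influences fail to arrive.

*Superdeterminism.* Take $n=0$, and let $(S,T,A,B)$ all be outputs, with distribution $P(S)P(T)P(A,B|S,T)$. The four variables are simultaneous, and the lattice speed may be that of light. Independence of the settings and no-signalling then both hold exactly on an open set.

*Retrocausation.* Use the structure of part (a), with the settings as inputs, and locate the hidden variables in the common past of the two wings.

### B. Minimality and model selection

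One might hope to recover the objection from Occam's razor, on the ground that a classical model can fit too many distributions [2, 8]. On the open set, this need not be so.

**Corollary 6.** *Let $\mathcal C$ be a nonempty compact convex set of channels, such as the closure of the quantum set in a Bell scenario. Let $\varpi$ be any prior on $\mathcal C$, and let $\varepsilon=\eta/5$. There is a homogeneous model with the following properties.*

1. *As $\theta$ ranges over $U_\varepsilon$, it produces all and only the channels $N_\eta P$ with $P\in\mathcal C$.*
2. *Give $\theta$ the uniform prior on $[0,1]^7$. Any data, from any number of independent runs, are then at least $\varepsilon^6/4$ times as probable as they are under the hypothesis $N_\eta P$ with $P\sim\varpi$.*

**Proof.** Take a continuous surjection $\Gamma:[0,1]\to\mathcal C$, for instance a space-filling curve followed by the nearest-point projection. Lift $\varpi$ to a measure $\nu$ on $[0,1]$ by taking least preimages.

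The average of $\nu$ and Lebesgue measure has a strictly increasing distribution function. Its quantile function $q$ is therefore continuous and onto $[0,1]$. Hence $\Gamma\circ q$ is continuous and onto, and it maps Lebesgue measure to a measure that dominates $\varpi/2$.

Apply Theorem 4(a) to $P_\theta=\Gamma(q(2\theta_\emptyset-\tfrac12))$. This gives item 1. Item 2 follows because $U_\varepsilon$ has prior probability $\varepsilon^6/2$. ∎

The Bayes factor in favour of the quantum hypothesis may be large, but it is bounded by a constant that depends neither on the scenario nor on the amount of data.

### C. What survives of the fine-tuning argument

We now show that the special features of our models are needed. Consider any causal structure with settings $S,T$ and outcomes $A,B$, and any pattern of sharing of tables among its variables.

**Theorem 7.** *Suppose that some compatible distribution, for some parameter value, violates a Bell inequality. Let $E$ be the set of parameter values at which every compatible distribution is nonsignalling.*

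1. *If the structure is finite, then $E$ has measure zero.*
2. *If no two variables share a table, then $E$ has measure zero for the product of the uniform measures.*
3. *If the model is homogeneous, then the complement of $E$ contains a nonempty open set.*

**Proof.** Suppose that $S$ is not an ancestor of $B$ and $T$ is not an ancestor of $A$. Write each descendant of a setting as a function of its parents and of independent noise. Let $\lambda$ consist of this noise and of all variables that are neither settings nor descendants of settings. Then $\lambda$ is independent of $(S,T)$, while $A$ is a function of $(S,\lambda)$ and $B$ is a function of $(T,\lambda)$. No Bell inequality can be violated.

We may therefore assume that $S$ is an ancestor of $B$. No-signalling requires the vanishing of

$$\sigma=P(B=1|S=1)-P(B=1|S=0).$$

Let $\theta^*$ be the following law. Coins are fair. Every wire or gate copies a uniformly chosen parent with probability $1/4$, and is otherwise a fresh fair bit. Under $\theta^*$, the quantity $\sigma$ is the probability that the value of $B$ traces back by copying to $S$. So $\sigma>0$.

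In case 1, $\sigma$ is thus a nonzero polynomial in the parameters, and its zero set is null.

In case 3, all table entries near $\theta^*$ lie in $[0.3,0.7]$. Each variable can then be taken to ignore its parents with probability $0.6$. The probability that $B$ depends on any ancestor at distance $d$ is at most $(2\cdot0.4)^d$. Near $\theta^*$, therefore, $\sigma$ is the same for all compatible distributions and is a uniform limit of polynomials. It is continuous, and so remains positive on a neighbourhood.

In case 2, fix the tables of the nondescendants of $S$, and fix a compatible distribution for them, which exists by compactness. Every choice of the finitely many remaining tables extends it to a compatible distribution. The resulting $\sigma$ is a polynomial in those tables. It equals 1 when the variables along a path from $S$ to $B$ copy their predecessors. Every section of $E$ is therefore null. The complement of $E$ is the projection of a $\sigma$-compact set of pairs of parameters and distributions, so $E$ is Borel, and Fubini's theorem applies. ∎

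Item 3 says that no-signalling cannot hold for all, or almost all, laws. In the homogeneous model of Corollary 5, the signalling strength vanishes identically on one open set and is nonzero on another. This is how an order parameter behaves, and as in statistical mechanics it requires an infinite system.

## VI. Conclusions

We draw two conclusions. First, nonsignalling Bell violations do not force the parameters of a classical causal model to be finely tuned. They can be reproduced exactly on an open set of parameters, with no special initial condition and no noiseless component. In the lattice model, no two sites need obey the same law. It is enough that the law at each site persists in time.

Second, the usual justification of faithfulness in causal discovery rests on a substantive assumption about the hidden variables. If they are infinite in number and their mechanisms recur, then every strictly positive distribution, with whatever independences it has, can be stable.

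We do not propose these models as theories of nature. Their wiring is elaborate, aperiodic and specific to the experiment, and the constant $c$ is very small. As in other hidden-variable theories, access to the hidden variables would allow signalling. One may well prefer a quantum causal model for its economy. That preference, however, must then be argued from the simplicity of the causal structure, since it no longer follows from sensitivity to the parameters.

The main question we leave open is whether the wiring can be made periodic. Gács showed that the hierarchy needed for reliable computation can be built and maintained by a translation-invariant noisy rule [22]. If the hierarchy of Lemma 3 can be maintained in the same way, then exact no-signalling would be a stable phase of a probabilistic cellular automaton.

## Appendix: Reliable circuits on the lattice

We prove the lattice case of Lemma 1. The recursion is of the kind used in Refs. [16, 17]. We give it in full because we need the product form of the noise and control of the layout.

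### 1. Layouts and stretching

Treat each group of inputs as one parentless vertex, a *terminal*, whose outgoing arrows carry the bits of the group. Our circuits are layered, so that arrows join consecutive layers, and the layers serve as times. Each layer contains at most one terminal. Each vertex has at most three outgoing arrows, which are numbered. The outputs are childless wires in the last layer.

A *layout* gives each vertex a site and one of nine *slots*. No two vertices of a layer have the same site and slot, and arrows have length at most one in the maximum norm.

Suppose that we have only assigned sites, in such a way that the nonterminal vertices of each layer have distinct sites and all arrows are shorter than $2L$. We obtain a layout by *stretching*. Replace every arrow by a path of $6L(4L)^3$ arrows through new wires, and picture the path as a token travelling from the tail to the head.

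Classify the tokens by their arrow number and by their tail site modulo $4L$. Give each of the $3(4L)^3$ classes its own window of $2L$ steps. A token is placed as follows.

- Before its window, it waits at the tail in slot 1, 2 or 3, according to its arrow number.
- During its window, it occupies slot 4, and each of its coordinates moves straight towards that of the head.
- After its window, it waits at the head in slot 5 or 6, according to which parent it represents.

Two tokens of the same class start at least $4L$ apart, so they never meet. Tokens from a terminal are an exception: they use slots 7, 8 and 9 and move at once. Terminals take slot 7, and the other original vertices take slot 1. This is a layout.

Now take any circuit of the above form that computes $f$ when its parts are perfect, and in which the children of terminals are wires. Put the terminals at the origin. Put the other vertices of each layer at $(0,0,0),(0,0,1),\dots$, starting with the children of a terminal, in order, or in the last layer with the first output. Stretch, with $L$ large enough, and call the result $G_0$. In $G_0$, every input is followed by a private wire and every output is preceded by one.

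### 2. The recursion

A *splitter* is a tree of wires with one entry and five leaves. A *voter* is a fixed circuit for the majority of five bits, which begins with one wire for each input and ends with a wire. A *restorer* passes each of five bits through a splitter and gives one copy of each bit to each of five voters.

We obtain $G_{k+1}$ from $G_k$ by replacing every vertex with a *tile*.

- A terminal becomes a terminal followed by a splitter on each outgoing arrow.
- An output becomes a voter, whose last wire is the new output.
- Any other vertex becomes a restorer for each parent, followed by five parallel copies of the vertex, followed by a final restorer.

Each old arrow becomes five parallel arrows. We pad the tiles with wires so that they have equal depth.

Let $K_0$ bound the size of a tile. Number the vertices of each kind of tile from 0, giving the number 0 to the last wire of an output tile. Put $L=9K_0$. If a vertex has site $u$ and slot $i$, place vertex $a$ of its tile at

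$$Lu+(0,\ 0,\ (i-1)K_0+a).$$

The exception is a new terminal, which we place at $Lu+d$ for any chosen integer vector $d$ with $\|d\|<L$.

All arrows are now shorter than $2L$, and we stretch. Each new wire is counted as part of the splitter, voter or parallel copy that contains the head of its arrow. The stretched tiles have size at most an absolute constant $K$.

For large $k$, the layout of $G_k$ has the required properties.

- The vectors $d$ act as signed digits in base $L$, so each terminal can be brought to any prescribed site. We use the same digits for terminals with the same prescribed site.
- The first output stays at the origin, and only the images of the terminals of $G_0$ leave the $z$ axis. The time between these images and the outputs tends to infinity with $k$. After a translation, this gives item 3 of Lemma 1.
- The site and slot of a new vertex depend only on the sites, slots and numbering of the vertex or arrow that it replaces, and on $d$. They do not depend on time. Consider a terminal of $G_0$ together with the private wires that follow it. For two terminals with the same prescribed site, the images of these subcircuits are time translates of each other.

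### 3. Errors

Generate each vertex from its parents and an independent uniform *noise variable* in $[0,1]$. Do this so that the vertex acts perfectly unless its noise variable is less than $\varepsilon$.

A *$k$-cell* is the image after $k$ steps of a vertex that is neither a terminal nor an output. It is a tile made of $(k-1)$-cells. A 0-cell is *bad* if its noise variable is less than $\varepsilon$. A $k$-cell is bad if at least two of its subcells are bad. Other cells are *good*.

The probability that a $k$-cell is bad is at most $\beta_k$, where $\beta_0=\varepsilon$ and $\beta_k=K^2\beta_{k-1}^2$. Since $K^2\varepsilon\le1/2$, we have $\beta_k\le2^{-k}\varepsilon$.

A 0-block is a bit. It is always *clean*, and its *value* is that bit. A *$k$-block* consists of five $(k-1)$-blocks. It is clean with value $b$ if at least four of them are clean with value $b$. The inputs and the output of a $k$-cell are $k$-blocks.

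**Claim.** *The output of a good $k$-cell is clean, whatever its inputs. If its inputs are clean, then its output has the correct value, and the entire output block is determined by the values of the inputs and the noise variables of the cell.*

For $k=0$ this is immediate. Assume it for $k-1$, and consider a restorer made of $(k-1)$-cells. It has two properties.

(R1) Suppose that all its subcells are good. The entry wires of the splitters make the five incoming subblocks clean, and everything after that is computed correctly. So all five outgoing subblocks are clean and have a common value. If the input is clean, this is its value. The claim for the last wire of each voter then shows that the output block is determined by that value and the noise.

(R2) Suppose that exactly one subcell is bad and that the input is clean. Then the output is clean and has the same value. Indeed, if the bad subcell is in a splitter, every voter still receives three clean and correct subblocks, and its entry wires make the other two clean. If the bad subcell is in a voter, the other four voters are correct.

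Now take a good $k$-cell. Suppose first that its final restorer contains no bad subcell. Its output is clean by (R1). If the inputs are clean, then by (R1) and (R2) at least four of the parallel copies give clean and correct subblocks, since there is at most one bad subcell in all. Applying (R1) to the final restorer gives the rest of the claim.

Suppose instead that the bad subcell is in the final restorer. By (R1) for the first restorers, the final restorer receives a clean block, and by (R2) it emits one with the same value. If the inputs are clean, this value is correct. Moreover, the blocks leaving the first restorers are then determined by the input values and the noise, and hence so is everything after them. This proves the claim.

### 4. The input and output channels

In $G_k$, input $j$ passes through a splitter made of 0-cells, then one made of 1-cells, and so on up to $(k-1)$-cells. It then passes through the $k$-cell of its private wire. Let $Y_j$ be the value of the block that emerges, or 0 if that block is not clean. Define $I_j$ to be the channel from the input to $Y_j$.

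Similarly, output $i$ is produced by the $k$-cell of its private wire, followed by voters made of $(k-1)$-cells, $(k-2)$-cells, and so on. Define $O_i$ to be the channel from a bit $b$ to this output, when that $k$-cell is fed the block whose bits all equal $b$.

Each of these channels acts correctly if all the cells just listed for it are good. Its error is therefore at most

$$K\sum_{l\le k}\beta_l\le2K\varepsilon=\kappa .$$

Each is a polynomial in finitely many parameters, and different channels use disjoint sets of noise variables. Since the laws do not depend on time, the time-translation property of the layout gives item 2 of Lemma 1.

Finally, all the $k$-cells of $G_k$ are good with probability at least $1-|G_0|\beta_k$. On that event, the claim shows that the last $k$-cell before output $i$ receives a clean block with value $f_i(Y)$. It also shows that this cell emits exactly what it would emit, with the same noise, on the constant block with that value.

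The channel of $G_k$ is therefore within $|G_0|\beta_k$ of $(\bigotimes_iO_i)\,f\,(\bigotimes_jI_j)$. Taking $k$ large completes the proof. ∎
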